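# Switching on and off the full capacity of a parallel queue with arbitrary input

Claude

*Autonomous unpublished manuscript*

#### Abstract

This paper considers switching the full capacity of an infinite-server queue with linear holding costs, running costs and switching costs, when the arrival and service times are arbitrary. The main result is an explicit policy that observes only the queue length and whose average cost, on every input, is at most three times that of any schedule chosen with full knowledge of the input. No deterministic policy that is not told the service times guarantees a smaller factor for all cost parameters. The upper bound 3 remains valid when the running system can choose its speed at a convex nondecreasing cost. It also holds for a single server that gives priority to the shortest remaining processing time. For any number of exponential servers at a fixed speed, it holds in expectation against policies that know all the arrival times.

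## I. Introduction

Consider a queue with an unlimited number of servers that are switched on and off together and instantaneously. While the system is on, all the customers are served in parallel. While it is off, their service is suspended. Each customer costs $h>0$ per unit time, the running system costs $c>0$ per unit time, and a start-up and the following shut-down together cost $K>0$. Let $X(t)$ be the number of customers at time $t$.

For Poisson arrivals and exponential service times, Feinberg and Zhang [8], [9] proved that it is average-cost optimal either to run the system permanently or to use an $(M,N)$-policy, which switches off at level $M$ and on at level $N$. Their theorem continues the work of Heyman [10] and Sobel [16] on a removable single server. Browne and Kella [4] optimized $(0,N)$-policies for $M/G/\infty$ queues. In these works the input has a known stationary law, and the thresholds depend on that law. This paper asks how well the system can be operated when the input is unknown and need not have any stochastic structure.

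The main result is that the following *balanced policy* has the best possible guarantee.

- Switch the system on when $hX(t)\ge c$, or when the holding cost accumulated since the last shut-down reaches $K$.
- Switch it off when the integral of $(c-hX(t))^+$ since the last start-up reaches $K$.

On every input and over every horizon, its cost is at most $6K$ plus three times the cost of the best schedule chosen in hindsight (Theorem 1). Conversely, for any $\varepsilon>0$ and all sufficiently large $c/h$, no deterministic policy that learns service times only from departures achieves the factor $3-\varepsilon$, even for average costs (Theorem 3). No fixed pair of thresholds achieves any finite factor. For randomized policies we prove a lower bound that tends to 2 as $c/h\to\infty$ (Theorem 4), and the gap between 2 and 3 remains open.

The upper bound is proved in a larger model, in which the running system chooses a speed $r$ at a convex nondecreasing cost $P(r)$ per unit time. If $P(0)=0$, the factor improves to 2. For linear $P$ and small $h$, this factor cannot be improved even by randomization. Theorem 2 extends the factor 3 to a single server under the shortest remaining processing time (SRPT) discipline. It also covers, at a fixed speed and in expectation, any number of exponential servers.

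The closest earlier results come from the analysis of online algorithms. A fixed cost can be balanced against one other cost within the factor 2, as in ski rental [12] and TCP acknowledgment [7]. For a single server without a sleep state, Albers and Fujiwara [1] proposed making the power equal to the holding cost rate. Bansal, Chan and Pruhs [3] proved the factor 3 for a rule of this type under SRPT and general $P$, and Andrew, Wierman and Tang [2] proved the factor 2. With unknown service times, a single server admits no factor that is uniform in $P$ [6], in contrast to the parallel queue. Rutten and Mukherjee [14] obtained the bounds 2.549 and 5 for a fluid queue with individually switched servers.

Sleep states were added to the single-server model by Lam, Lee, Ting, To and Wong [13]. They allow several sleep states and obtain the factor $O(\alpha/\ln\alpha)$ for $P(r)=r^\alpha+c$. For one sleep state, Theorem 2 replaces this factor by 3 and allows a general convex $P$. Our policy borrows the critical speed from [11], the equality of power and holding rate from [1]–[3], and from [13] the idea of waking up once the holding rate reaches the idle power.

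Parallel service creates a specific difficulty. A good policy sometimes stops with customers present, and it cannot tell whether they are almost finished. A competing schedule that runs slightly longer may then have a far shorter queue. We handle this by measuring the competitor's lead in cumulative service. Without a lead, the competitor has at least as many customers as the policy. A lead has to be bought with running costs, and the policy uses it up whenever it runs faster.

Section II describes the model. Section III proves the upper bounds for total costs. Section IV treats average costs and proves the lower bounds.

## II. Problem Formulation

An *input* is a finite or infinite sequence of arrival times $\alpha_i\ge0$ and service times $S_i\in(0,\infty)$, with finitely many arrivals in each bounded interval. Simultaneous arrivals are allowed.

The set of speeds is $I=[0,r_{\max}]$ with $r_{\max}>0$, or $I=[0,\infty)$. The running cost $P:I\to[0,\infty)$ is continuous, convex and nondecreasing. If $I$ is unbounded, we assume that $P(r)/r\to\infty$ as $r\to\infty$. Put $c=P(0)$.

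A *schedule* is a pair of functions $(\delta,r)$. The status $\delta(t)\in\{0,1\}$ equals 1 when the system is on. It is right-continuous, has finitely many jumps in bounded intervals, and satisfies $\delta(0-)=0$. The speed $r(t)\in I$ is measurable, locally bounded, and equal to 0 when $\delta(t)=0$. The *on/off model* of [8] is the case $I=[0,1]$, $P\equiv c>0$, with the restriction $r=\delta$.

Let $u(t)=\int_0^t r(s)\,ds$. Customer $i$ is present at time $t$ if $\alpha_i\le t$ and $u(t)-u(\alpha_i)<S_i$. The queue length $X$ is a right-continuous step function with $X(0-)=0$. Write $H=hX$. The cumulative cost is

$$
C(T)=\int_0^T\bigl(H(t)+\delta(t)P(r(t))\bigr)dt+K\,U(T),
$$

where $U(T)$ is the number of start-ups in $[0,T]$. Charging a part of $K$ at shut-downs would change $C(T)$ by at most $K$. The average cost is $v=\limsup_{T\to\infty}T^{-1}E\,C(T)$, where the expectation is omitted if nothing is random.

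A deterministic *policy* assigns a schedule to each input, so that the schedule on $[0,t]$ depends only on the arrivals and departures observed in $[0,t]$. A randomized policy may also use randomness that is independent of the input. We compare a policy with an arbitrary schedule for the same input, called the *competitor*. The competitor's quantities carry an asterisk.

## III. Total Cost Criterion

### A. The Balanced Policy

Suppose that $c>0$. Let $r_0>0$ minimize $P(r)/r$, and put

$$
p=P(r_0)/r_0,\qquad \bar c=P(r_0)\ge c .
$$

Define $\hat P(r)=pr$ for $r\le r_0$ and $\hat P(r)=P(r)$ for $r\ge r_0$. Since $P(r)\ge pr$, with equality at $r_0$, the function $\hat P$ is convex and $pr\le\hat P(r)\le P(r)$. If $c=0$, put $\hat P=P$. In both cases $\hat P(r)\le\delta P(r)$ for every schedule. For $w\ge0$, let

$$
\sigma(w)=\max\{r\in I:\hat P(r)\le w\}.
$$

When $c>0$,

$$
P(\sigma(w))\le w\ \text{ for } w\ge\bar c,\qquad P(\sigma(w))\le 2w\ \text{ for } w\ge c. \tag{1}
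$$

Indeed, $\sigma(w)\ge r_0$ if $w\ge\bar c$. If $c\le w\le\bar c$, then $\sigma(w)=w/p=(w/\bar c)r_0$, and convexity gives $P(\sigma(w))\le c+w$.

**Definition 1:** Let $c>0$. The *balanced policy* operates in cycles, the first of which begins at time 0. While the system is on, its speed is $\sigma(w(t))$. A cycle that begins at $t_0$ has three phases.

1. *Rest.* The system is off until the first time $t_1\ge t_0$ at which $H(t_1)\ge c$ or $\int_{t_0}^{t_1}H\,dt=K$. Put $a=\int_{t_0}^{t_1}H\,dt\in[0,K]$.
2. *Fast phase.* The system is on, with $w=\max\{H,\bar c\}$, until the time $t_2\ge t_1$ at which $\int_{t_1}^{t_2}w\,dt=a$.
3. *Slow phase.* The system is on, with $w=\max\{H,c\}$, until the first time $t_3\ge t_2$ at which $\int_{t_1}^{t_3}(w-H)\,dt=K$.

The next cycle begins at $t_3$. If its rest has length zero, the system stays on. For $c=0$, the balanced policy is always on and uses the speed $\sigma(w)$ with $w=H$.

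A phase may be empty, and a rest or a slow phase may last forever. Since $w-H\le\bar c$, we have $t_3-t_1\ge K/\bar c$, so cycles do not accumulate. In the on/off model $\bar c=c$ and $\sigma(w)=1$ for $w\ge c$. The last two phases then merge, and we obtain the rule from the introduction.

The following theorem is the main result of this section.

**Theorem 1:** For every input, every competitor and every $T\ge0$, the cost of the balanced policy satisfies the following bounds.

(i) If $c>0$, then $C(T)\le3C^*(T)+6K$. In addition, $C(\infty)\le 3C^*(\infty)$.

(ii) If $c=0$, then $C(T)\le2C^*(T)+K$.

The next two subsections contain the lemmas and the proof.

### B. The Lead of the Competitor

Let $D=u^*-u$. The *lead* of the competitor is

$$
\Phi(t)=D(t)-\min_{0\le s\le t}D(s).
$$

It is absolutely continuous, and $\Phi'=(r^*-r)\mathbf 1\{\Phi>0\}$ almost everywhere.

**Lemma 3.1:** If $t'\le t$ and $D(t)\le D(s)$ for all $s\in[t',t]$, then $X(t)\le X(t'-)+X^*(t)$.

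*Proof:* The assumption says that

$$
u^*(t)-u^*(s)\le u(t)-u(s),\qquad s\in[t',t]. \tag{2}
$$

Hence a customer who arrived in $[t',t]$ and is counted in $X(t)$ is also counted in $X^*(t)$. The other customers counted in $X(t)$ were present just before $t'$. ∎

The next lemma redistributes the competitor's costs over time. It is a sample-path counterpart of the potential function method of [2], [3].

**Lemma 3.2:** There is a locally integrable function $\rho$ with the following properties.

(a) $\int_0^T\rho\,dt\le\int_0^T(H^*+\delta^*P(r^*))\,dt$ for all $T$.

(b) If $\Phi(t)=0$, then $H\le H^*$ and $\rho=H^*+\delta^*P(r^*)$ at $t$.

(c) If $\Phi(t)>0$ and $\delta(t)=1$, then $\rho(t)\ge w(t)$.

(d) If $\delta(t)=0$, then $\rho(t)\ge0$. For almost all such $t$, $\rho=H^*+\delta^*P(r^*)-p\Phi'$.

*Proof:* Let $j\ge0$ be an integer. If $X(t)<j$, put $\Phi_j(t)=0$. Otherwise, let $\tau$ be the left endpoint of the maximal interval of $\{s\ge0:X(s)\ge j\}$ that contains $t$, and put

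$$
\Phi_j(t)=D(t)-\min_{\tau\le s\le t}D(s).
$$

Then $\Phi=\Phi_0\ge\Phi_1\ge\cdots\ge0$. Since $X(\tau-)\le(j-1)^+$, Lemma 3.1 shows that

$$
\Phi_j(t)=0\quad\text{implies}\quad X(t)\le(j-1)^++X^*(t). \tag{3}
$$

On each maximal interval of $\{X\ge j\}$, the function $\Phi_j$ starts at zero, is nonnegative and absolutely continuous, and has derivative $(r^*-r)\mathbf 1\{\Phi_j>0\}$. Therefore

$$
\int_0^T(r-r^*)\mathbf 1\{\Phi_j>0\}\,dt\le0. \tag{4}
$$

If $hj\ge\sup P$, the policy runs at speed $r_{\max}$ whenever $X\ge j$, and so $\Phi_j\equiv0$. If $hj<\sup P$, then $\hat P(\sigma(hj))=hj$ and $\sigma(hj)$ is not the right endpoint of $I$. For such $j$, let $g_j$ be the right derivative of $\hat P$ at $\sigma(hj)$. With $g_{-1}=0$, this sequence is nondecreasing. Define

$$
G=\sum_{j\ge0:\ hj<\sup P}(g_j-g_{j-1})\mathbf 1\{\Phi_j>0\},\qquad
\rho=H^*+\delta^*P(r^*)+G\,(r-r^*).
$$

The sum has finitely many nonzero terms on $[0,T]$. Statement (a) follows from (4), and (b) follows from (3) with $j=0$.

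Now let $\Phi(t)>0$, and let $n$ be the largest $j$ with $\Phi_j(t)>0$. Then $G=g_n$ and $hn\le H$. By (3) with $j=n+1$, we also have $H^*\ge H-hn$.

If $\delta(t)=1$, then $r=\sigma(w)\ge\sigma(hn)$. By convexity,

$$
\hat P(r^*)\ge hn+g_n(r^*-\sigma(hn))\ge hn+g_n(r^*-r).
$$

Thus $\rho\ge H^*+hn\ge H$, which proves (c) when $w=H$. If $w>H$, then $hn<w\le\bar c$. In this case $g_n=p$ and $pr=w$, so $\rho\ge\hat P(r^*)-pr^*+pr\ge w$.

If $\delta(t)=0$, then $hn\le H<c$, and again $g_n=p$. Hence, at all times of rest,

$$
\rho=H^*+\delta^*P(r^*)-pr^*\mathbf 1\{\Phi>0\}\ge0 .
$$

This proves (d). ∎

### C. Costs Over a Cycle

In Lemmas 3.3 and 3.4 we assume that $c>0$.

**Lemma 3.3:** Consider a cycle, or an initial part of a cycle. Let $m$ be the holding cost incurred in it while the system is on. Then the total cost incurred in it is at most $3(K+m)$.

*Proof:* If the rest has not ended, the cost is at most $K$. Otherwise the holding cost is $a+m$ and the switching cost is at most $K$. By (1), the running cost of the fast phase is at most $a$. The integral of $w$ over the elapsed part of the slow phase is at most $m+K-a$, and by (1) the running cost there is at most twice this number. The sum is

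$$
(a+m)+K+a+2(m+K-a)=3(K+m).\qquad∎
$$

It remains to charge $K+m$ to the competitor. Define

$$
\mathcal E=\{t\ge0:\ \delta^*(t)=1\ \text{ or }\ H^*(t)\ge c\}.
$$

This set is a locally finite union of maximal intervals of the form $[s,s')$, whose left endpoints we call *entries*. On $\mathcal E$ we have $H^*+\delta^*P(r^*)\ge c$.

Since $H^*$ cannot decrease while the competitor is off, each bounded maximal interval of $\mathcal E$ contains a start-up of the competitor. The number $\nu(T)$ of entries in $[0,T]$ therefore satisfies

$$
\nu(T)\le U^*(T)+1. \tag{5}
$$

The competitor is called *dormant* at $t$ if $t\notin\mathcal E$ and $\Phi(t)=0$. Put $e(t)=0$ if it is dormant and $e(t)=1$ otherwise. The following properties hold.

- **(P1)** $\rho\ge0$ always, and $\rho\ge H$ when $\delta=1$ or the competitor is dormant.
- **(P2)** $\rho\ge\max\{H,c\}$ when $\delta=1$ and the competitor is not dormant.
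- **(P3)** $H<c$ when the competitor is dormant.
- **(P4)** A dormant competitor stays dormant until the next entry. It is dormant at time 0 unless 0 is an entry.

The first three follow from Lemma 3.2(b)–(d). The last one holds because $\Phi(0)=0$ and $D$ does not increase while the competitor is off.

**Lemma 3.4:** For a completed cycle, let $m=\int_{t_1}^{t_3}H\,dt$, and let $k$ be $e(t_0)$ plus the number of entries in $(t_0,t_3]$. Then

$$
\int_{t_0}^{t_3}\rho\,dt+Kk\ \ge\ K+m+Ke(t_3). \tag{6}
$$

*Proof:* By (P1), the integral is at least $m$. This proves (6) when $k\ge1+e(t_3)$. By (P4), $k=0$ implies $e(t_3)=0$. Thus it remains to assume that $k=e(t_3)\in\{0,1\}$ and to show that

$$
\int_{t_0}^{t_3}\rho\,dt\ge K+m. \tag{7}
$$

*Case 1: the competitor is dormant at $t_1$.* If $k=e(t_3)=1$, then (P4) gives an entry in $(t_1,t_3]$. Therefore, for either value of $k$, we have $e(t_0)=0$ and there is no entry in $(t_0,t_1]$. So the competitor is dormant throughout $[t_0,t_1]$. By (P3), $H(t_1)<c$, and hence $a=K$. By (P1), $\rho\ge H$ during the whole cycle, which gives (7).

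*Case 2: the competitor is not dormant at $t_1$.* By (P4), either $e(t_0)=1$ or there is an entry in $(t_0,t_1]$. Thus $k=e(t_3)=1$, and there is no entry in $(t_1,t_3]$. By (P4) again, the competitor is never dormant in $[t_1,t_3]$. Property (P2) now yields

$$
\int_{t_2}^{t_3}\rho\,dt\ge\int_{t_2}^{t_3}w\,dt=K+m-a .
$$

It suffices to prove that

$$
\int_{t_0}^{t_2}\rho\,dt\ge a. \tag{8}
$$

Inequality (8) holds if $\rho\ge w$ during the fast phase. When $\bar c=c$, this follows from (P2). When $\Phi>0$ on $[t_1,t_2]$, it follows from Lemma 3.2(c).

In the remaining situation, let $z$ be the first zero of $\Phi$ in $[t_1,t_2]$. The competitor is not dormant at $z$, so $z\in\mathcal E$. Consider the maximal interval of $\mathcal E$ that contains $z$. Since $k=1$, either this interval contains $t_0$, or the competitor is dormant from $t_0$ until this interval begins.

Hence, at each time in $[t_0,t_1)$, either $H^*+\delta^*P(r^*)\ge c>H$ or $H^*\ge H$. By Lemma 3.2(d), $\rho\ge H-p\Phi'$ almost everywhere on $[t_0,t_1)$. On $[t_1,z)$, Lemma 3.2(c) gives $\rho\ge w\ge pr\ge-p\Phi'$ almost everywhere. Therefore

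$$
\int_{t_0}^{z}\rho\,dt\ge a+p\Phi(t_0)-p\Phi(z)\ge a,
$$

and (8) follows because $\rho\ge0$. ∎

*Proof of Theorem 1:* (i) Add (6) over the cycles completed by time $T$. The terms containing $e$ telescope, and $e(0)=1$ only if 0 is an entry. For the unfinished cycle, (P1) bounds $m$ by the integral of $\rho$ over its elapsed part. Lemma 3.3 then gives

$$
C(T)\le3\int_0^T\rho\,dt+3K\nu(T)+3K. \tag{9}
$$

Lemma 3.2(a) and (5) imply that $C(T)\le3C^*(T)+6K$.

Suppose that $C^*(\infty)<\infty$. All the maximal intervals of $\mathcal E$ are then bounded, so $\nu(\infty)\le U^*(\infty)$. Also $C(\infty)<\infty$, so the policy is on for a finite total time. Its last cycle is therefore an infinite rest. During this rest $H$ is nondecreasing and integrable, and hence zero. Thus only completed cycles contribute to $C(\infty)$, and the last term in (9) can be dropped. This gives $C(\infty)\le3C^*(\infty)$.

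(ii) Here $\delta\equiv1$ and $P(r)\le H$. Lemma 3.2(b), (c) give $\rho\ge H$. Hence $C(T)\le K+2\int_0^T\rho\,dt\le K+2C^*(T)$. ∎

### D. Queues With Finitely Many Servers

Definition 1 refers only to the queue length, so it can be applied to other queues.

**Theorem 2:** (i) Consider a single server with the speeds and costs of Section II. Let the balanced policy serve the customers preemptively by SRPT, which requires knowing the service times on arrival. Let the competitor use any preemptive discipline. Then Theorem 1 holds.

(ii) Consider the costs of the on/off model and an arbitrary fixed sequence of arrival times. Suppose that departures occur with intensity $\mu_x$ when the system is on and holds $x$ customers, where $0=\mu_0<\mu_1\le\mu_2\le\cdots$. Let the competitor be any policy, possibly randomized, that knows all the arrival times but does not anticipate departures. Then the balanced policy satisfies

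$$
E\,C(T)\le3E\,C^*(T)+6K .
$$

The case of $k$ exponential servers is $\mu_x=\mu\min\{x,k\}$. The policy needs to know neither $k$ nor $\mu$.

*Proof:* (i) Parallel service was used only in Lemma 3.1, so it suffices to prove that lemma for a single server. We use Schrage's theorem [15]: for every input, SRPT minimizes the number of customers at every time among all preemptive disciplines. It applies to any given speed function, because time can be measured by $u$.

Let $\mathcal J$ be the set of customers who arrive in $[t',t]$ and are finished by the competitor by time $t$. For each $s\in[t',t]$, the members of $\mathcal J$ arriving in $[s,t]$ need at most $u^*(t)-u^*(s)$ units of service. By (2), this is at most $u(t)-u(s)$.

Consider a server with speed $r$ that follows SRPT until $t'$ and then serves only $\mathcal J$, in the order of arrival. By the preceding bound, it finishes $\mathcal J$ by time $t$. So it has at most $X(t'-)+X^*(t)$ customers at $t$. By Schrage's theorem, the same is true of SRPT.

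(ii) Drive both systems by one unit-rate Poisson process on $(0,\infty)^2$. A point $(t,\xi)$ causes a departure from a system if, just before $t$, that system is on and holds $x$ customers with $\xi\le\mu_x$.

We first show that $H-H^*<c$ at all times. The difference $X-X^*$ increases only when a customer leaves the competitor's system alone. If the new difference is positive, then $X(t-)\ge X^*(t-)\ge1$. By the monotonicity of $\mu_x$, the balanced policy was then off, so $hX(t-)<c$. The new difference is at most $X(t-)$, which proves the claim.

Call the competitor dormant at $t$ if $t\notin\mathcal E$ and $X(t)\le X^*(t)$. Put

$$
\rho=\begin{cases}H^*+c\,\delta,& X>X^*,\\ H^*+c\,\delta\delta^*,& X\le X^*.\end{cases}
$$

Since $H-H^*<c$, properties (P1)–(P4) hold. When $\bar c=c$, the proof of (9) uses only these properties. Thus (5) and (9) hold almost surely.

Let $F(x)=\sum_{j=1}^x1/\mu_j$ and $\Psi=(F(X)-F(X^*))^+$. Arrivals do not increase $\Psi$, because $F$ is increasing and concave. The drift of $\Psi$ caused by departures is at most $\delta^*-\delta$ when $X>X^*$, at most $\delta^*(1-\delta)$ when $X=X^*$, and zero when $X<X^*$. Both queue lengths are bounded on $[0,T]$, so

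$$
0\le c\,E\,\Psi(T)\le E\int_0^T(H^*+c\,\delta^*-\rho)\,dt .
$$

This is Lemma 3.2(a) in expectation. Taking expectations in (9) and using (5) completes the proof. ∎

## IV. Average Cost Criterion

We return to the parallel queue. Theorem 1 holds on every sample path, and so it implies the following statement.

**Corollary 1:** For any deterministic or random input and any competitor, which may depend on the entire input, the balanced policy satisfies $v\le3v^*$. If $P(0)=0$, then $v\le2v^*$.

Fixed thresholds have no such guarantee, even for $M/M/\infty$ queues with arrival rate $\lambda$ and service rate $\mu$. As $\lambda\to0$ with $\mu$ fixed, the $(0,1)$-policy costs $O(\lambda)$. Permanent running costs at least $c$, and an $(M,N)$-policy with $N\ge2$ costs at least $h/2$. As $\lambda=\mu\to\infty$, the $(0,1)$-policy costs at least $K\lambda\exp(-1)$, while permanent running costs $c+h$.

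### A. Optimality of the Factor 3

**Theorem 3:** Consider the on/off model. For every $\varepsilon\in(0,1)$ there is a number $B(\varepsilon)$ with the following property. If $c/h\ge B(\varepsilon)$, then for every $K>0$ and every deterministic policy $\pi$ there are an input and a competitor such that $v^*<\infty$ and $v^\pi>(3-\varepsilon)v^*$.

In the proof, the policy repeatedly stops just before most of the waiting customers would have finished. As in the lower bounds for joint replenishment [5], we use holding rates of very different orders and repeat a finite game. The following lemma describes this game.

**Lemma 4.1:** Let $\gamma\in[2.7,3)$ and $b_0=1$, and let $x_j,b_j\ge0$ for $j\ge1$. Put

$$
C_k=\sum_{j=1}^k(x_j+1+b_j),\qquad O_k=\sum_{j=0}^{k-1}b_j-(b_{k-1}-x_k)^+ .
$$

If $C_k<\gamma O_k$ for $k=1,\dots,n$, then $n\le1/(3-\gamma)$ and $b_1,\dots,b_n\le1$.

*Proof:* Let $\kappa=\gamma-1$, and note that $\kappa^2\ge\gamma$. Define

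$$
y_k=\gamma\sum_{j=0}^{k-1}b_j-C_k,\qquad z_k=y_k+\kappa b_k ,
$$

so that $y_0=0$ and $z_0=\kappa$. For $1\le k\le n$, the assumption says that $y_k>\gamma(b_{k-1}-x_k)^+$. Hence

$$
y_k+b_k=z_{k-1}-1+(b_{k-1}-x_k)\le z_{k-1}-1+y_k/\gamma .
$$

Since $y_k>0$, this gives

$$
z_k\le(\kappa^2/\gamma)y_k+\kappa b_k\le\kappa(z_{k-1}-1).
$$

If $z_{k-1}\le\kappa$, then $z_k-z_{k-1}\le(\kappa-1)\kappa-\kappa=-\kappa(3-\gamma)$. By induction,

$$
0\le\kappa b_k\le z_k\le\kappa\bigl(1-k(3-\gamma)\bigr),
$$

which implies both statements. ∎

*Proof of Theorem 3:* Choose the units of time and cost so that $c=K=1$. This does not change $c/h$. Fix $\gamma\in[2.7,3)$ with $\gamma>3-\varepsilon$, and fix an integer $\ell>1/(3-\gamma)$. Choose integers $q\ge2$ and $J$ so large that, with $\eta=1/q$,

$$
\beta:=(1/\gamma+5\eta)J+2\ell+2<J/(3-\varepsilon). \tag{10}
$$

Put $B(\varepsilon)=q^{(\ell+1)J+1}$, so that $h\le q^{-(\ell+1)J-1}$.

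*The input.* We build the input by successive changes, each of which adds a batch of customers or shortens some service times. A change does not affect the observations made before the new arrival or departure. Since $\pi$ is deterministic and nonanticipating, its earlier decisions are not affected either.

Time is divided into rounds, and a round consists of stages $i=1,2,\dots$. As soon as the cost of $\pi$ in the round reaches $J$, the current stage is abandoned. The round ends $\ell$ time units later, with no further arrivals.

Stage $i$ starts with a waiting period. We wait until $\pi$ is off, and then for a further time in $(0,1]$ that is so short that $\pi$ stays off. A batch then arrives. It is split into groups $1,\dots,\ell$, and the groups $j,\dots,\ell$ together contain $q^{(\ell+1)i-j}$ customers. Let $h_j=hq^{(\ell+1)i-j}$ be their total holding rate. All these customers provisionally have service time $\ell$.

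Starting from the arrival of the batch, $\pi$ has alternating off- and on-periods of lengths $\tau_1,b_1,\tau_2,b_2,\dots$, where $\tau_1$ may be zero. Put $x_j=h_j\tau_j$. When the $k$th on-period begins, the service time of group $k$ is changed to

$$
b_1+\dots+b_{k-1}+\varepsilon_k .
$$

Here $\varepsilon_k\in(0,\eta]$ is so small that $\pi$ stays on for at least $\varepsilon_k$ time units. The stage is *completed* at the end of the first on-period $k$ for which $C_k\ge\gamma O_k$.

If the stage has not been completed at any index below $k$, Lemma 4.1 gives $k\le\ell$ and $b_1+\dots+b_{k-1}\le\ell-1$. Thus the construction is well defined, and all service times are at most $\ell$. Moreover, the groups $k,\dots,\ell$ are present throughout the $k$th off-period. A stage completed at index $k$ therefore costs $\pi$ at least $C_k\ge1$. It follows that a round has at most $J$ stages, and that the numbers $C_k$ of its completed stages add up to at most $J$.

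Before the abandonment, $\pi$ pays at least $h$ per unit time, except during at most $J$ short waits. So the length of a round lies between $\ell$ and $J/h+J+\ell$.

All the customers of a round have total holding rate at most $hq^{(\ell+1)J}\le\eta$. In stage $i$, the customers from the earlier stages of the round have total holding rate at most $hq^{(\ell+1)(i-1)}=\eta h_\ell$.

*The competitor.* It starts each round empty and is off except for the runs described below. Consider a stage completed at index $k$.

- If $x_k\ge b_{k-1}$, the competitor runs from the arrival of the batch until group $k$ is finished. Its switching and running costs are at most $O_k+\eta$. Afterwards its holding rate is at most $2\eta h_k$.
- If $x_k<b_{k-1}$, it runs from the arrival of the batch until group $k-1$ is finished, or not at all if $k=1$. Its switching and running costs are at most $O_k-x_k+\eta$. Afterwards its holding rate is at most $(1+\eta)h_k$.

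The run is no longer than $b_1+\dots+b_k$. So it fits into the stage, and the holding cost during the run is at most $\eta C_k$. The time from the arrival of the batch to the end of the stage is $L=\sum_{j\le k}(\tau_j+b_j)$. Since $h_k\le\eta h_j$ for $j<k$ and $h_k\le\eta$,

$$
h_kL\le x_k+\eta\sum_{j=1}^{k-1}x_j+\eta\sum_{j=1}^kb_j\le\min\{x_k+\eta C_k,\ C_k\}.
$$

The waiting period costs the competitor at most $\eta$. Indeed, in the first stage the competitor is empty, and in later stages the waiting period is no longer than 1. Since $C_k\ge1$, in both cases the stage costs the competitor at most

$$
O_k+5\eta C_k\le(1/\gamma+5\eta)C_k .
$$

In the abandoned stage, the competitor waits until the batch arrives or the stage is abandoned, whichever happens first. It then runs for $\ell$ time units. This empties its system by the end of the round and costs at most $2\ell+2$.

Thus every round costs the competitor at most $\beta$ and costs $\pi$ at least $J$. If $N(T)$ rounds are finished by time $T$, then $C^\pi(T)\ge JN(T)$ and $C^*(T)\le\beta(N(T)+1)$. The bounds on the length of a round give $0<\limsup N(T)/T<\infty$. The theorem now follows from (10). ∎

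### B. Randomized Policies

The next theorem covers both the on/off model and linear running costs. For the latter it shows that the factor 2 in Corollary 1 cannot be improved.

**Theorem 4:** Let $I=[0,1]$, $P(1)>0$, and $P(r)\ge rP(1)$ for all $r\in I$. For every $\varepsilon\in(0,1)$ and all sufficiently large $P(1)/h$, there are a random input and a competitor with $v^*<\infty$ such that $v^\pi>(2-\varepsilon)v^*$ for every policy $\pi$. This includes randomized policies that know the law of the input.

*Proof:* Scale the costs so that $P(1)=1$. Take integers $q\ge2$ and $J$ and a number $L>0$. Put $\eta=1/q$ and $h_i=hq^i$, and assume that $h\le q^{-J-2}$.

The input consists of independent and identically distributed rounds of $J$ stages each. Stage $i$ starts with the arrival of $q^i$ customers with a common service time $S_i$, and it lasts for a time $T_i$. The variables $S_i$ and $h_iT_i$ are all independent and exponential with mean $L$. The round ends with a pause of length $\max_iS_i$. The customers of a round have total holding rate at most $\eta$. Those who arrive in it before stage $i$ have total holding rate at most $2\eta h_i$.

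In stage $i$, mark the first of two events: the departure of its batch and the end of the stage. By the memoryless property, until the mark occurs its intensity under $\pi$ is $(r(t)+h_i)/L$. This is at most $1/L$ times the current cost rate of $\pi$. Hence the expected number of marks in $[0,T]$ is at most $E\,C^\pi(T)/L$. Every round contains $J$ marks. By the elementary renewal theorem, $v^\pi\ge JL/d$, where $d<\infty$ is the mean length of a round.

If $S_i<h_iT_i$, which implies $S_i<T_i$, the competitor serves batch $i$ at once. Otherwise it stays off during the stage. The stage costs it at most

$$
K+\min\{S_i,h_iT_i\}+\eta S_i+2\eta h_iT_i ,
$$

which has mean $K+(1/2+3\eta)L$. The competitor also runs during the final pause. This empties its system at an expected cost of at most $K+2L(1+\ln J)$. By the renewal reward theorem,

$$
v^*\le\frac{JL}{d}\left(\frac12+3\eta+\frac{2(1+\ln J)}{J}+\frac{2K}{L}\right).
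$$

For large $q$, $J$ and $L$, the expression in parentheses is less than $1/(2-\varepsilon)$. ∎

## V. Conclusions

This paper determines how well the full capacity of a parallel queue can be switched by a deterministic policy that knows nothing about the input. In the on/off model, the smallest factor that can be guaranteed for all inputs and all cost parameters is 3. The balanced policy attains it using the queue length and one cost counter. The same upper bound holds with speed control under convex running costs and for a single server under SRPT. It holds in expectation for any number of exponential servers at a fixed speed.

The lower bound 3 is proved for the parallel queue with unknown service times, in the limit $c/h\to\infty$. The best factors for a fixed $c/h$, for known service times, and for finitely many servers are not determined here. For randomized policies in the on/off model, the best uniform factor lies between 2 and 3.
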